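# A short proof of the finite representation of multivariate conditional value-at-risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multivariate conditional value-at-risk (CVaR) constraint compares a random outcome vector with a benchmark under every weighting of the criteria from a given set. Noyan and Rudolf showed that, if the vectors have finitely many realizations and the weights form a polytope, it is enough to check the weights obtained by projecting the vertices of one polyhedron. We give a short, self-contained proof of this theorem. Each weight vector lifts to a bounded face of the polyhedron, and the theorem follows by averaging over the vertices of that face. Under the same assumptions, the same argument proves their extension to suprema of CVaR mixtures on the benchmark side. No duality, optimal vertex solution, or approximation of measures is needed.

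**Keywords:** conditional value-at-risk; multivariate risk constraints; polyhedral scalarization; finite representation; bounded faces

---

## 1. Introduction

When a decision is judged by several uncertain criteria, their relative importance is rarely known exactly. One can then ask that the outcome $\mathbf X$ be no worse than a benchmark $\mathbf Y$ for each weight vector in a set $C$. With CVaR as the basis of comparison, this gives the constraint

$$\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf X)\ \ge\ \mathrm{CVaR}_\alpha(\mathbf c^T\mathbf Y)\qquad\text{for all }\mathbf c\in C. \tag{1}$$

Noyan and Rudolf (2012, 2013) introduced this constraint. Their main theorem reduces it, for finitely supported vectors and a polytope $C$, to finitely many weights that depend only on $\mathbf Y$ and $C$. Their linear programming formulation and the finite convergence of their algorithm both rest on this reduction. Later studies have improved the cut generation step (Küçükyavuz and Noyan, 2016; Liu et al., 2017), applied the reduction to two-stage problems (Noyan et al., 2017), and considered nonlinear scalarizations (Noyan and Rudolf, 2018). We write NR for the 2012 preprint, to which all our theorem numbers and comparisons refer.

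The original proof (NR, Theorem 3.2) first uses linear programming duality and a knapsack argument to express CVaR as a minimum over sets of scenarios. It then formulates the search for the worst violation of (1) as a combinatorial problem, fixes an optimal set, and takes an optimal vertex of the remaining linear program. The extension to more general risk measures (NR, Theorem 5.2) has a separate, longer proof. There a mixing measure is approximated by a finitely supported one, and a stabilization theorem for lifted polyhedra is needed because the number of atoms is not bounded in advance.

The closest earlier argument is that of Homem-de-Mello and Mehrotra (2009) for polyhedral second-order stochastic dominance. They set the shortfall threshold equal to a scalarized benchmark realization and minimize a concave function over the resulting unbounded polyhedra. We borrow their choice of threshold. Their approach also adapts to a single CVaR constraint, if one invokes the theorem that a concave function bounded below on a line-free polyhedron attains its minimum at a vertex (Rockafellar, 1970, Section 32).

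Our proof does not look for a worst violation. It decomposes an arbitrary weight vector using the benchmark alone, and this takes place inside a bounded face. The note contributes the following.

- We derive NR's Theorem 3.2 from the definition of CVaR, using one observation on tight inequalities and one chain of estimates.
- We obtain NR's Theorem 5.2 from the same chain. One decomposition serves all confidence levels, so it can simply be integrated.
- We show that the number of liftings in that theorem, which NR take to be the number of faces of the polyhedron, can be taken to be the number of criteria.

Section 2 collects the elementary facts we use, with proofs. Section 3 proves the main theorem, Section 4 treats the extension, and Section 5 concludes.

## 2. Basic concepts

Larger outcomes are preferred, and all random variables have finitely many realizations. We write $[m]=\{1,\dots,m\}$ and $[x]_+=\max(x,0)$. Convex combinations are finite and have positive coefficients.

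**2.1 CVaR.** Following Rockafellar and Uryasev (2000), for $\alpha\in(0,1]$ let

$$\mathrm{CVaR}_\alpha(V)=\sup_{\eta\in\mathbb R}\Big\{\eta-\frac1\alpha\,\mathbb E\big([\eta-V]_+\big)\Big\}. \tag{2}$$

Two standard properties can be read off from this formula.

- *The supremum is attained at a realization of $V$.* The expression in braces is piecewise linear in $\eta$, with breakpoints among the realizations. Its slope is $1$ to the left of all of them and $1-1/\alpha\le 0$ to the right of all of them.
- *CVaR is concave* (Pflug, 2000). Let $V=\sum_i\lambda_iV_i$ be a convex combination, and let $\eta_i$ attain the supremum for $V_i$. Substitute $\eta=\sum_i\lambda_i\eta_i$ in (2), and use $[\eta-V]_+\le\sum_i\lambda_i[\eta_i-V_i]_+$.

**2.2 Faces and vertices.** Let $Q$ be a polyhedron given by finitely many linear inequalities. The *face of a point* $\mathbf v\in Q$, denoted by $F(\mathbf v)$, consists of the points of $Q$ at which every inequality tight at $\mathbf v$ is also tight. The point $\mathbf v$ is a *vertex* if $F(\mathbf v)=\{\mathbf v\}$, that is, if no nonzero direction keeps all these inequalities tight. A vertex is determined by its tight inequalities, so there are finitely many vertices. We need the textbook fact that a polytope is the convex hull of its vertices, in the following form.

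**Observation 2.1** *If $F(\mathbf v)$ is bounded, then $\mathbf v$ is a convex combination of vertices of $Q$ that lie in $F(\mathbf v)$.*

**Proof.** If $\mathbf v$ is not a vertex, some line through it keeps its tight inequalities tight. This line meets $Q$ in a segment contained in $F(\mathbf v)$. Both endpoints have fewer slack inequalities than $\mathbf v$, and their faces lie in $F(\mathbf v)$. The claim follows by induction on the number of slack inequalities. □

## 3. Main result

Let $\mathbf Y$ be a $d$-dimensional random vector taking the values $\mathbf y_1,\dots,\mathbf y_m$, not necessarily distinct, with probabilities $q_1,\dots,q_m$. Let $C\subset\mathbb R^d$ be a nonempty polytope. The polyhedron considered by NR is

$$P=\big\{(\mathbf c,\eta,\mathbf w)\in C\times\mathbb R\times\mathbb R^m\ :\ w_j\ge0,\ \ w_j\ge\eta-\mathbf c^T\mathbf y_j\ \text{ for all } j\in[m]\big\}.$$

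The $\mathbf c$-components of its vertices are called *$d$-vertices*. They form a finite set $D\subset C$.

For $k\in[m]$ and $\alpha\in(0,1]$ we define

$$\mathbf u_k(\mathbf c)=\Big(\mathbf c^T\mathbf y_k,\ \big([\mathbf c^T\mathbf y_k-\mathbf c^T\mathbf y_j]_+\big)_{j\in[m]}\Big),\qquad \varphi_\alpha(\eta,\mathbf w)=\eta-\frac1\alpha\sum_{j=1}^m q_jw_j .$$

Then $(\mathbf c,\mathbf u_k(\mathbf c))\in P$ for all $\mathbf c\in C$, and $\varphi_\alpha$ is linear. Since the supremum in (2) is attained at a realization,

$$\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf Y)=\max_{k\in[m]}\varphi_\alpha(\mathbf u_k(\mathbf c)). \tag{3}$$

**Lemma 3.1** *Let $\mathbf c\in C$ and $k\in[m]$. Every point in the face of $(\mathbf c,\mathbf u_k(\mathbf c))$ in $P$ has the form $(\mathbf c',\mathbf u_k(\mathbf c'))$ with $\mathbf c'\in C$. In particular, this face is bounded.*

**Proof.** At $(\mathbf c,\mathbf u_k(\mathbf c))$, at least one of the two inequalities for $w_j$ is tight for each $j$, and both are tight for $j=k$. The same is therefore true at any point $(\mathbf c',\eta,\mathbf w)$ of the face. This gives $w_j=[\eta-\mathbf c'^T\mathbf y_j]_+$ for all $j$, and $\eta=\mathbf c'^T\mathbf y_k$. The face is bounded because $C$ is compact and $\mathbf u_k$ is continuous. □

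**Theorem 3.1** (NR, Theorem 3.2) *Let $\mathbf Y$ and $C$ be as above, let $\mathbf X$ be a $d$-dimensional random vector with finitely many realizations, and let $\alpha\in(0,1]$. The inequality $\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf X)\ge\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf Y)$ holds for all $\mathbf c\in C$ if and only if it holds for all $\mathbf c\in D$.*

**Proof.** Necessity follows from $D\subset C$. Suppose the inequality holds on $D$. Take $\mathbf c\in C$ and an index $k$ attaining the maximum in (3). By Lemma 3.1 and Observation 2.1 there is a convex combination

$$(\mathbf c,\mathbf u_k(\mathbf c))=\sum_i\lambda_i\,(\mathbf c_i,\mathbf u_k(\mathbf c_i)),\qquad \mathbf c_i\in D.$$

The linearity of $\varphi_\alpha$ and (3) give

$$\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf Y)=\sum_i\lambda_i\,\varphi_\alpha(\mathbf u_k(\mathbf c_i))\le\sum_i\lambda_i\,\mathrm{CVaR}_\alpha(\mathbf c_i^T\mathbf Y). \tag{4}$$

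By assumption the last sum is at most $\sum_i\lambda_i\,\mathrm{CVaR}_\alpha(\mathbf c_i^T\mathbf X)$, which by concavity is at most $\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf X)$. □

The outcome $\mathbf X$ enters only in the last sentence of the proof, so the companion results in NR follow at once.

**Corollary 3.1** *For every concave $f:C\to\mathbb R$ and every $\alpha\in(0,1]$, the function $g(\mathbf c)=f(\mathbf c)-\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf Y)$ attains its minimum over $C$ at a point of $D$.*

**Proof.** For any $\mathbf c\in C$, concavity and (4) give $g(\mathbf c)\ge\sum_i\lambda_ig(\mathbf c_i)\ge\min_D g$. □

**Remark 3.1** Taking $f(\mathbf c)=\mathrm{CVaR}_\beta(\mathbf c^T\mathbf X)$ yields NR's Corollary 3.2 for $\beta=\alpha$, and their Remark 3.2 for arbitrary $\beta\in(0,1]$. In particular, whenever (1) fails, a most violated weight can be found in $D$. A cut generation method that adds such a weight in each round, and keeps its earlier cuts, therefore adds at most $|D|$ cuts.

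## 4. More general risk measures

We keep the assumptions on $\mathbf Y$ and $C$. The general theorem of NR is stated in terms of the liftings

$$P^{(r)}=\big\{(\mathbf c,\mathbf z_1,\dots,\mathbf z_r)\ :\ (\mathbf c,\mathbf z_h)\in P\text{ for all }h\in[r]\big\},\qquad r=1,2,\dots$$

Let $D_r\subset C$ be the finite set of $\mathbf c$-components of the vertices of $P^{(r)}$. We call a positive integer $k^*$ *stabilizing* if $D_r\subset D_{k^*}$ for every $r$. Section 4.2 shows that $k^*=d$ is stabilizing.

**4.1 General finite representation.** Let $L$ be a nonempty family of linear functionals of random variables, and let $\mathcal M$ be a nonempty family of probability measures on $(0,1]$. Define

$$\varrho_L(V)=\inf_{\Lambda\in L}\Lambda(V),\qquad \rho_{\mathcal M}(V)=\sup_{\mu\in\mathcal M}\int_{(0,1]}\mathrm{CVaR}_\alpha(V)\,\mu(\mathrm d\alpha).$$

By the first property in Section 2.1, $\mathrm{CVaR}_\alpha(V)$ is continuous in $\alpha$ and lies between the smallest and largest realizations of $V$. Thus the integrals exist and $\rho_{\mathcal M}$ is finite.

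**Theorem 4.1** (NR, Theorem 5.2) *Let $\mathbf X$, $\mathbf Y$ and $C$ be as in Theorem 3.1, and let $k^*$ be stabilizing. Then the inequality*

$$\varrho_L(\mathbf c^T\mathbf X)\ge\rho_{\mathcal M}(\mathbf c^T\mathbf Y) \tag{5}$$

*holds on $C$ if and only if it holds on $D_{k^*}$, and if and only if it holds on $D_m$. The same is true with any concave function of $\mathbf c$ on the left-hand side.*

**Proof.** Since $D_m\subset D_{k^*}\subset C$, we only need to pass from $D_m$ to $C$. Let $\mathbf c\in C$, and consider the point $(\mathbf c,\mathbf u_1(\mathbf c),\dots,\mathbf u_m(\mathbf c))$ of $P^{(m)}$. By Lemma 3.1, applied to each block, its face is bounded and consists of points $(\mathbf c',\mathbf u_1(\mathbf c'),\dots,\mathbf u_m(\mathbf c'))$. Observation 2.1 gives a convex combination $\mathbf c=\sum_i\lambda_i\mathbf c_i$ with $\mathbf c_i\in D_m$ and

$$\mathbf u_k(\mathbf c)=\sum_i\lambda_i\mathbf u_k(\mathbf c_i)\qquad\text{for every }k\in[m].$$

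This one combination satisfies (4) for every $\alpha$, whichever index attains the maximum in (3). Integrating (4) and taking the supremum over $\mu\in\mathcal M$ gives the first inequality in

$$\rho_{\mathcal M}(\mathbf c^T\mathbf Y)\le\sum_i\lambda_i\,\rho_{\mathcal M}(\mathbf c_i^T\mathbf Y)\le\sum_i\lambda_i\,\varrho_L(\mathbf c_i^T\mathbf X)\le\varrho_L(\mathbf c^T\mathbf X).$$

The second is (5) on $D_m$. The third holds because an infimum of linear functions is concave, and no other property of $\varrho_L$ has been used. □

**4.2 The number of liftings.** The reduction to the finite set $D_m$ did not use the existence of a stabilizing integer. For completeness we prove that one exists, sharpening NR's Theorem 5.1. Like NR we delete and repeat blocks, but we count dimensions where they count faces.

**Proposition 4.1** *For any polyhedron $P\subset\mathbb R^d\times\mathbb R^s$ with $d\ge1$, the integer $k^*=d$ is stabilizing.*

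**Proof.** Let $\mathbf v=(\mathbf c,\mathbf z_1,\dots,\mathbf z_r)\in P^{(r)}$. Let $S_h$ be the linear space of directions that preserve the tight inequalities of $P$ at $(\mathbf c,\mathbf z_h)$, and let $T_h$ be its projection onto $\mathbb R^d$. A direction $(\boldsymbol\delta,\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_r)$ preserves the tight inequalities at $\mathbf v$ exactly when $(\boldsymbol\delta,\boldsymbol\varepsilon_h)\in S_h$ for all $h$. Hence $\mathbf v$ is a vertex if and only if

(a) no $S_h$ contains a vector $(\mathbf 0,\boldsymbol\varepsilon)$ with $\boldsymbol\varepsilon\ne\mathbf 0$, and

(b) $T_1\cap\dots\cap T_r=\{\mathbf 0\}$.

Suppose both conditions hold. Starting from $\mathbb R^d$, intersect with $T_1,\dots,T_r$ in turn, and keep only the blocks at which the dimension drops. Between $1$ and $d$ blocks are kept. Repeat one of them until there are exactly $d$. Conditions (a) and (b) still hold, so $\mathbf c\in D_d$. □

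**4.3 Scope of the extension.** A single mixture of CVaRs is concave, so Theorem 4.1 allows it on both sides of the constraint. Corollary 5.1 of the preprint asserts the reduction for every *functionally coherent* risk measure, meaning one that extends to a law invariant coherent measure on an atomless space. That deduction writes the representation of Kusuoka (2001) as a supremum of mixtures, whereas it is an infimum when larger outcomes are preferred. We do not claim that corollary, and the following example shows that it fails in this generality.

**Example 4.1** Let $\rho=\min\{\mathrm{CVaR}_{2/3},\ \tfrac12(\mathrm{CVaR}_{1/3}+\mathrm{CVaR}_1)\}$, which is law invariant and coherent on every probability space. Let $C=\{(t,1-t):0\le t\le1\}$, let $\mathbf X=(1,\tfrac32)$ be constant, and let $\mathbf Y$ be uniform on $(0,0)$, $(2,4)$, $(10,5)$. The realizations of $\mathbf c^T\mathbf Y$ are $0<4-2t<5+5t$, so

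$$\rho(\mathbf c^T\mathbf X)=\frac{3-t}{2},\qquad \rho(\mathbf c^T\mathbf Y)=\min\Big\{2-t,\ \frac{3+t}{2}\Big\}.$$

These agree at $t=0$ and $t=1$, but at $t=\frac12$ we have $\rho(\mathbf c^T\mathbf X)=\frac54<\frac32=\rho(\mathbf c^T\mathbf Y)$.

However, no point of any $P^{(r)}$ with $0<t<1$ is a vertex. Since the three realizations are distinct, each block has at most one index $j$ for which both inequalities are tight. Vary $t$, and in each block let $\eta$ follow $\mathbf c^T\mathbf y_j$ if such an index exists, keeping it fixed otherwise. Every remaining coordinate of $\mathbf w$ occurs in at most one tight inequality and can be adjusted to preserve it. Thus $D_r$ contains only endpoints of $C$, and the violation goes undetected.

## 5. Conclusion

For finitely supported random vectors and a polytope of weights, both finite representation theorems of Noyan and Rudolf have the same explanation. Setting the CVaR threshold at a benchmark realization places the lifted weight vector in a bounded face. Averaging over the vertices of that face bounds the benchmark side from above, and concavity bounds the outcome side from below. One threshold handles a single confidence level, and the $m$ thresholds together handle all levels and their mixtures.
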